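\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal D}
\newcommand{\Hh}{\mathcal H}
\newcommand{\TV}{\mathrm{TV}}

\title[The valley effect for the Metropolis algorithm]{The valley effect for the Metropolis algorithm: rough valleys and exact asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Discretize the density $(1+A\,d(x,L))^\alpha$ on $[-1,1]^n$ with mesh $1/N$ and run the nearest-neighbor Metropolis chain. Saloff-Coste and Uluatam found the order of the spectral gap when $n=2$, $L$ is a line through the origin and $A\asymp N$. We find the order of the gap and of the mixing times in every dimension, for every separating closed subset $L$ of an Ahlfors regular set of codimension one. We then obtain exact asymptotics for the low eigenvalues and, when $\alpha\ge1$ and $L$ cuts the cube into finitely many pieces, for the mixing times. For $\alpha>1$ and $A\asymp N$, the leading constant depends discontinuously on the direction of $L$.
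\end{abstract}
\maketitle

\section{Introduction}
In \cite{SU}, Saloff-Coste and Uluatam study the Metropolis chain on a grid of mesh $1/N$ in $[-1,1]^2$ with target proportional to $(1+A\,d(x,L))^\alpha$. There $L$ is a line through the origin and $A\asymp N$. Their main result, \cite[Proposition 4.1]{SU}, says that the spectral gap has order $N^{-2}$, $(N^2\log N)^{-1}$ or $N^{-1-\alpha}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. This is the \emph{valley effect}. They also outline why the mixing times should have the order of the inverse gap, as they do in dimension one \cite{Nash}.

We strengthen this result in two ways. Theorem \ref{order} shows that the same trichotomy governs the gap and the mixing times in all dimensions, for valleys with no smoothness. Theorem \ref{exact} replaces orders of magnitude by asymptotic equivalents. To our knowledge, the latter is new even for a line in the square.

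Several of our tools come from earlier work. Proposition \ref{box} is a discrete form of the Poincar\'e inequality for $A_2$ weights \cite{FKS}, with the dependence on the $A_2$ constant found in \cite[(1.6)]{PR}. Distance functions as Muckenhoupt weights are studied in \cite{ALMV}. The passage from local Poincar\'e inequalities to mixing follows \cite{DSC}; see \cite{DHS} for Metropolis chains on John domains. Eigenvalues are obtained by variational convergence in the spirit of \cite{KS}, and our interface constant is analogous to the lattice surface tensions of \cite{BP}. Reduction to a chain on the wells is a standard theme in metastability \cite{BEGK}. Related continuous models appear in \cite{HHOS,Lejay}.

\subsection{Set-up}
Fix $n\ge2$ and $\alpha>0$. Let $Q=(-1,1)^n$, and let $\Hh$ be $(n-1)$-dimensional Hausdorff measure. A \emph{$K$-valley} is a closed set $L\subset\mathbb R^n$ which meets $\overline Q$ and admits a Borel measure $\mu$ on $\mathbb R^n$ such that
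\begin{equation}\label{H}
\begin{aligned}
\mu(B(x,r))&\le Kr^{n-1}&&(x\in\mathbb R^n,\ r>0),\\
\mu(B(y,r))&\ge K^{-1}r^{n-1}&&(y\in L,\ 0<r\le1).
\end{aligned}
\end{equation}
This holds for closed subsets of an Ahlfors regular set of dimension $n-1$, for instance of a finite union of Lipschitz graphs. Thus $L$ may be curved, branched or perforated, and it may have unrectifiable parts. The components of $Q\setminus L$ are the \emph{wells}.

For $A\ge1$ set
$$h=1/N,\qquad\epsilon=1/A,\qquad\rho=d(\cdot,L),\qquad w=(\epsilon+\rho)^\alpha.$$
The state space is $\mathcal B_N=Q\cap h(\mathbb Z+\frac12)^n$. The \emph{cell} $Q_x$ is the half-open cube of side $h$ centered at $x$. The target $\pi$ is the probability measure on $\mathcal B_N$ proportional to $w$. The key quantity is
$$R=2\int_0^1\frac{dt}{(\epsilon+t)^\alpha}\asymp
\begin{cases}1&\text{if }\alpha<1,\\ \log(1+A)&\text{if }\alpha=1,\\ A^{\alpha-1}&\text{if }\alpha>1.\end{cases}$$

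\subsection{The Metropolis chain}
For neighbors $x,y\in\mathcal B_N$ let $M(x,y)=\frac1{2n}\min\{1,w(y)/w(x)\}$, and put the remaining mass on $M(x,x)$. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $I-M$, so that $\lambda=\lambda_1$ is the spectral gap. Let $H_t=e^{-t(I-M)}$. As in \cite{SU}, $T_\TV$ and $T_\infty$ are the first times at which
$$\max_x\sum_y|H_t(x,y)-\pi(y)|\qquad\text{and}\qquad\max_{x,y}\left|\frac{H_t(x,y)}{\pi(y)}-1\right|,$$
respectively, are at most $1/e$. One always has $1/\lambda\le T_\TV\le T_\infty$.

\begin{thm}\label{order}
Let $L$ be a $K$-valley and $1\le A\le a_0N$. Then $T_\infty\le CN^2R$, where $C$ depends only on $n,\alpha,K,a_0$. If two different wells each contain a ball of radius $\delta$, then
$$1/\lambda\asymp T_\TV\asymp T_\infty\asymp N^2R,$$
with constants depending only on $n,\alpha,K,a_0,\delta$.
\end{thm}

\subsection{The chain on the wells}
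Now fix $L$ and let
\begin{equation}\label{limit}
N\to\infty,\qquad A\to\infty,\qquad A/N\to a\in[0,\infty).
\end{equation}
Suppose that $\alpha\ge1$ and that there are finitely many wells $\Omega_1,\dots,\Omega_m$. They have finite perimeter (Section \ref{patches}). Let $J_{pq}\subset Q$ be the intersection of the reduced boundaries of $\Omega_p$ and $\Omega_q$, and let $\nu$ be its unit normal. For piecewise smooth $L$, this is the wall between the two wells, up to a null set.

We call the case $\alpha>1$, $a>0$ the \emph{lattice regime}. The remaining cases with $\alpha\ge1$ form the \emph{continuum regime}. In the lattice regime put $\phi(t)=(1+a|t|)^\alpha$. For a unit vector $\nu$ let $\Gamma_\nu=\{k\cdot\nu:k\in\mathbb Z^n\}$. Let $\omega_{\nu,b}$ be Lebesgue measure on $\mathbb R$ if $\Gamma_\nu$ is dense, and $\tau\sum_{t\in b+\tau\mathbb Z}\delta_t$ if $\Gamma_\nu=\tau\mathbb Z$ with $\tau>0$. A \emph{profile} is a Borel function $g:\mathbb R\to[0,1]$ equal to $0$ near $-\infty$ and to $1$ near $+\infty$. Define
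\begin{gather*}
I_\nu g(t)=\sum_{j=1}^n\min\{\phi(t),\phi(t+\nu_j)\}\,|g(t+\nu_j)-g(t)|^2,\\
\sigma(\nu,b)=\inf_{g\text{ profile}}\int I_\nu g\,d\omega_{\nu,b}.
\end{gather*}
With $b_N(y)=\frac12\sum_j\nu_j(y)-Ny\cdot\nu(y)$, set
$$s_N(y)=\begin{cases}1/R&\text{in the continuum regime},\\
NA^{-\alpha}\,\sigma(\nu(y),b_N(y))&\text{in the lattice regime}.\end{cases}$$
The orientation of $\nu$ is irrelevant, since $\sigma(-\nu,-b)=\sigma(\nu,b)$. The \emph{chain on the wells} jumps from $p$ to $q$ at rate
$$\frac{C_{pq}}{2nN^2V_p},\qquad\text{where}\quad C_{pq}=\int_{J_{pq}}s_N\,d\Hh,\quad V_p=\int_{\Omega_p}\rho^\alpha dx.$$
We denote its eigenvalues and mixing times by $\widehat\lambda_k$, $\widehat T_\TV$ and $\widehat T_\infty$.

\begin{thm}\label{exact}
Let $L$ be a $K$-valley and assume \eqref{limit}.
\begin{enumerate}
\item[(i)] Let $\alpha<1$. For every $k$, $2nN^2\lambda_k$ converges to the $k$-th Neumann eigenvalue of $-\rho^{-\alpha}\operatorname{div}(\rho^\alpha\nabla)$ on $Q$. By this we mean the $k$-th min-max value, counted from $0$, of $\int_Q|\nabla u|^2\rho^\alpha/\int_Qu^2\rho^\alpha$ over the $u\in W^{1,1}(Q)$ for which both integrals are finite.
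\item[(ii)] Let $\alpha\ge1$, and suppose there are $m<\infty$ wells. Then
$$\lambda_k\sim\widehat\lambda_k\quad(1\le k<m),\qquad N^2R\,\lambda_m\to\infty.$$
If $m\ge2$, then also $T_\TV\sim\widehat T_\TV$ and $T_\infty\sim\widehat T_\infty$.
\end{enumerate}
\end{thm}

In (ii), the parts of $L$ that do not separate two wells affect the answer only through the masses $V_p$. Section \ref{examples} makes the constants explicit for the examples of \cite{SU}.

\section{The box technique for spectral gap lower-bounds}

Throughout, $A\le a_0N$, that is, $h\le a_0\epsilon$. Hence $w$ varies by a bounded factor over any two adjacent cells.

\subsection{Dirichlet form notation}
For an edge $e=\{x,x+he_i\}$ put $du(e)=u(x+he_i)-u(x)$, and let $w(e)$ be the smaller value of $w$ at its ends. Set
$$\|u\|_N^2=h^n\sum_xw(x)u(x)^2,\qquad\D_N(u)=h^{n-2}\sum_ew(e)|du(e)|^2,\qquad\Theta=2nN^2R.$$
The numbers $\Theta\lambda_k$ are the min-max values of $R\D_N(u)/\|u\|_N^2$.

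For a function $v$ on $Q$, let $\bar v(x)$ be its mean over $Q_x$. Let $U_e$ be the interior of the union of the two cells of $e$. If $v$ has bounded variation, then $d\bar v(e)=h^{1-n}\int\vartheta_e\,dD_iv$, where
$$\vartheta_e(z)=(1-|z_i-x_i-h/2|/h)\,\mathbf 1_{U_e}(z).$$
We have $\int\vartheta_e=h^n$, and the $\vartheta_e$ of a given direction sum to at most $1$. Therefore
\begin{equation}\label{BV}
h^{n-1}|d\bar v(e)|\le|Dv|(U_e).
\end{equation}
For Lipschitz $v$, Jensen's inequality gives
\begin{equation}\label{avg}
\D_N(\bar v)\le\int_Q(\epsilon'+\rho)^\alpha|\nabla v|^2,\qquad\epsilon'=\epsilon+\sqrt n\,h.
\end{equation}

\subsection{The box technique}
If $\rho(x)<t\le1$, then $\mu(B(x,2t))\ge t^{n-1}/K$. By Fubini's theorem, for $f\ge0$ and $S\subset\{\rho<t\}$,
\begin{equation}\label{fub}
\int_Sf\,dx\le Kt^{1-n}\int\Big(\int_{S\cap B(y,2t)}f\,dx\Big)d\mu(y).
\end{equation}
Take $f=1$ and use the upper bound in \eqref{H}. For a box $S\subset\overline Q$ with sides between $r/2$ and $2r$, we get
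\begin{equation}\label{tube}
|S\cap\{\rho<t\}|\le C(t/r)|S|\qquad(t>0).
\end{equation}
Integrating over the level sets of $\rho$, we find a small $c>0$ such that
\begin{equation}\label{means}
\frac1{|S|}\int_Sw\ge cr^\alpha,\qquad\frac1{|S|}\int_Sw^{-1}\le\frac1{cr}\int_0^{cr}\frac{dt}{(\epsilon+t)^\alpha}.
\end{equation}
In particular $\|1\|_N\asymp1$ and $\int_Qw^{-1}\le CR$. Moreover,
\begin{equation}\label{A2}
|S|^{-2}\int_Sw\int_Sw^{-1}\le CR.
\end{equation}
Indeed, if $d(S,L)\ge r$, the left side is bounded. Otherwise $w\le C(\epsilon+r)^\alpha$ on $S$, and the left side is at most $C\Phi(cAr)$, where $\Phi(s)=(1+s)^\alpha s^{-1}\int_0^s(1+t)^{-\alpha}dt$. In the three ranges of $\alpha$, $\Phi(s)$ has order $1$, $\log(2+s)$ and $(1+s)^{\alpha-1}$. Hence $\Phi(cAr)\le CR$.

Split the $2N$ values of each coordinate repeatedly into halves, as evenly as possible, leaving singletons intact. This gives nested partitions $\mathcal P_k$ of $\mathcal B_N$ into boxes, with $\mathcal P_0=\{\mathcal B_N\}$. If $2^k<2N$, the sides of the boxes have $\lfloor2^{1-k}N\rfloor$ or $\lceil2^{1-k}N\rceil$ points. Otherwise the boxes are singletons. Let $P_k$ be conditional expectation onto $\mathcal P_k$ under $\pi$.

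\begin{prop}\label{box}
For all $k\ge0$, all $u$ and all $S\in\mathcal P_k$,
$$\|u-P_ku\|_N^2\le C4^{-k}R\,\D_N(u),\qquad\pi(S)\ge c\,2^{-k(n+\alpha)}.$$
\end{prop}
\begin{proof}
The second bound follows from \eqref{means}, or from $w\ge ch^\alpha$ for singletons.

For the first, let $E_k$ be \emph{unweighted} averaging over the boxes of $\mathcal P_k$. Let $2^k<2N$ and $S\in\mathcal P_k$. Joining pairs of points one coordinate at a time gives
$$\sum_S|u-E_ku|\le CN2^{-k}\sum_{e\subset S}|du(e)|.$$
Each child of $S$ has at least $3^{-n}\#S$ points. So, by Cauchy--Schwarz, at every point of $S$,
$$|E_{k+1}u-E_ku|^2\le\frac{CN^24^{-k}}{(\#S)^2}\Big(\sum_Sw^{-1}\Big)\sum_{e\subset S}w(e)|du(e)|^2.$$
Multiply by $h^nw$, sum, and apply \eqref{A2} to the union of the cells of $S$. This yields $\|E_{k+1}u-E_ku\|_N^2\le C4^{-k}R\D_N(u)$. Summing the norms over all levels from $k$ on bounds $\|u-E_ku\|_N$. Finally, $\|u-P_ku\|_N\le\|u-E_ku\|_N$.
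\end{proof}

\section{The valley effect in dimension $n$}
This section proves Theorem \ref{order}.

\begin{proof}[Proof of the bound on $T_\infty$]
Proposition \ref{box} with $k=0$ gives $\lambda\ge c/\Theta$. Put $d=n+\alpha$ and $\mathcal E(u)=\langle(I-M)u,u\rangle_\pi$. For $0<r\le1$, the same proposition with $2^{-k}\asymp r$ gives
$$\|u\|_2^2\le C_0\big(r^2\Theta\,\mathcal E(u)+r^{-d}\|u\|_1^2\big),$$
with norms taken under $\pi$. Let $f_t^x=H_t(x,\cdot)/\pi$ and $F(t)=\|f_t^x\|_2^2$, so that $F'=-2\mathcal E(f^x_t)$. While $F\ge2C_0$, the choice $r^{-d}=F/(2C_0)$ gives $-F'\ge cF^{1+2/d}/\Theta$. Therefore
\begin{equation}\label{ultra}
\|f_t^x\|_2^2\le C\max\{1,(\Theta/t)^{d/2}\}.
\end{equation}
By reversibility,
\begin{equation}\label{sup}
\max_{x,y}|f_{2t}^x(y)-1|=\max_x\|f_t^x-1\|_2^2.
\end{equation}
For $t\ge\Theta$ the right side is at most $Ce^{-2\lambda(t-\Theta)}$. Hence $T_\infty\le C\Theta$.
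\end{proof}

\begin{proof}[Proof of the upper-bound on $\lambda$]
Let $\chi(t)$ be the constant multiple of $\int_0^{t\wedge(\delta/2)}(\epsilon+s)^{-\alpha}ds$ with $\chi(\delta/2)=1$. Set $v=\chi(\rho)$ on one of the two given wells, and $v=-\chi(\rho)$ on the rest of $Q$. This function is Lipschitz, and \eqref{avg} gives
$$\D_N(\bar v)\le CR^{-2}\int_Qw^{-1}\le C/R.$$
On two balls of radius $\delta/2$, where $\rho\ge\delta/2$, it takes the values $1$ and $-1$ respectively. So $\operatorname{Var}_\pi(\bar v)\ge c$ for $N\ge N_0(n,\delta)$, and $\lambda\le C/\Theta$. For $N<N_0$, use $\lambda\le2$. Together with $1/\lambda\le T_\TV\le T_\infty$, this proves the theorem.
\end{proof}

\section{Exact asymptotics}

From now on $L$ is fixed and \eqref{limit} holds. If $\alpha<1$, let $X$ be the function space in Theorem \ref{exact}(i), and put $\widehat\D_N(u)=\int_Q|\nabla u|^2\rho^\alpha$. If $\alpha\ge1$, let $X$ be the space of functions with a constant value $u_p$ on each well $\Omega_p$, and put
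$$\widehat\D_N(u)=\sum_{p<q}C_{pq}(u_p-u_q)^2.$$
In both cases $X$ carries the norm of $L^2(Q,\rho^\alpha dx)$.

Extend functions on $\mathcal B_N$ to be constant on cells, and let $w_N$ be this extension of $w|_{\mathcal B_N}$. We write $u_N\to u$ if $w_N^{1/2}u_N\to\rho^{\alpha/2}u$ in $L^2(Q)$. Scalar products then converge, and $u_N\to u$ in $L^2$ on compact subsets of $Q\setminus L$.

\begin{prop}\label{gamma}
The following hold along any sequence satisfying \eqref{limit}.
\begin{enumerate}
\item[(a)] If $\|u_N\|_N^2+R\D_N(u_N)$ is bounded, a subsequence converges.
\item[(b)] If $u_N\to u$ and $R\D_N(u_N)$ is bounded, then $u\in X$ and
$$\liminf R\big(\D_N(u_N)-\widehat\D_N(u)\big)\ge0.$$
\item[(c)] For each $u\in X$ there are $u_N\to u$ with $\limsup R\big(\D_N(u_N)-\widehat\D_N(u)\big)\le0$.
\end{enumerate}
\end{prop}

Part (a) follows from Proposition \ref{box}. Indeed, $\|u_N-P_ku_N\|_N\le C2^{-k}$. For fixed $k$, the functions $P_ku_N$ are uniformly bounded and constant on boxes that converge to dyadic cubes. So the sequence $w_N^{1/2}u_N$ is totally bounded in $L^2(Q)$.

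Parts (b) and (c) occupy Sections \ref{sub}--\ref{lattice}. By a diagonal argument, it suffices to prove (c) with an arbitrarily small positive number in place of $0$.

\subsection{The case $\alpha<1$}\label{sub}
Here $R\to2/(1-\alpha)$. By \eqref{tube}, $\rho^{-\alpha}$ is integrable on $Q$.

For (b), let $g_{N,i}$ and $w_{N,i}$ equal $du_N(e)/h$ and $w(e)$ on $Q_x$, where $e=\{x,x+he_i\}$. If that edge is absent, use the values $0$ and $w(x)$. Then $\D_N(u_N)=\sum_i\int w_{N,i}g_{N,i}^2$. Along a subsequence realizing the lower limit, $w_{N,i}^{1/2}g_{N,i}$ converges weakly in $L^2$ to some $\xi_i$. By dominated convergence, $w_N^{-1/2}$ and $w_{N,i}^{-1/2}$ converge to $\rho^{-\alpha/2}$ in $L^2$. Hence $u_N\to u$ in $L^1$, and $g_{N,i}\to\rho^{-\alpha/2}\xi_i$ weakly in $L^1$. Thus $\partial_iu=\rho^{-\alpha/2}\xi_i$, and (b) follows from weak lower semicontinuity of the norm.

For smooth $u$, (c) follows from \eqref{avg} with $u_N=\bar u$. It remains to see that smooth functions are dense in $X$ for the norm $(\int(u^2+|\nabla u|^2)\rho^\alpha)^{1/2}$. Letting $\epsilon\to0$ in \eqref{A2} shows that $\rho^\alpha$ satisfies the $A_2$ condition on subcubes of $Q$. Extend $u$ and $\rho^\alpha$ by even reflections in the faces of $Q$. The extended weight is $A_2$, so the maximal operator is bounded on the weighted $L^2$ space \cite{Muck}. The mollifications of $u$ therefore converge in the required norm, by dominated convergence.

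\subsection{Patches and cylinders}\label{patches}
Let $\alpha\ge1$, so that $R\to\infty$. In (b), the difference quotients of $u_N$ then tend to $0$ in $L^2$ on compact subsets of each well. Hence $u\in X$.

Condition \eqref{H} implies $\mu\le C\Hh$ and $\Hh(L\cap\overline Q)<\infty$. The wells therefore form a partition of almost all of $Q$ into sets of finite perimeter. Put $J=\bigcup_{p<q}J_{pq}$. We use the following standard facts \cite[Proposition 3.62 and Theorems 2.56, 3.59, 3.87, 4.17]{AFP}.
\begin{itemize}
\item $J$ is countably rectifiable, with approximate tangent plane $\nu^\perp$ almost everywhere. At $y\in J_{pq}$, the blow-ups of $\Omega_p$ and $\Omega_q$ converge to the two half-spaces bounded by $\nu(y)^\perp$.
\item For $u\in X$, write $u^\pm$ for its values on the sides $\pm\nu$ of $J$, and $[u]=u^+-u^-$. Then $|Du|=|[u]|\,\Hh|_J$ in $Q$.
\item At $\Hh$-almost every $y\in\overline Q\setminus J$, there is a number $u^*(y)$ such that $r^{-n}\int_{Q\cap B(y,r)}|u-u^*(y)|\to0$.
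\item At $\Hh$-almost every $y\in J$, $\mu(B(y,r)\setminus J)=o(r^{n-1})$.
\end{itemize}
We set $u^*=(u^++u^-)/2$ on $J$, and $[u]=0$ off $J$. With this notation, $\widehat\D_N(u)=\int_Js_N[u]^2d\Hh$.

\begin{lem}
For $\Hh$-almost every $y\in J$,
\begin{equation}\label{flat}
\rho(x)=|(x-y)\cdot\nu(y)|+o(|x-y|)\qquad(x\to y).
\end{equation}
\end{lem}
\begin{proof}
Let $\eta\in(0,1)$. By the first and last facts and $\mu\le C\Hh$, the part of $B(y,2r)$ farther than $\eta r$ from the tangent plane has $\mu$-measure $o(r^{n-1})$. By the lower bound in \eqref{H}, $L\cap B(y,r)$ thus lies within $2\eta r$ of that plane for small $r$. Conversely, take a ball of radius $\eta r$ centered on the plane within $B(y,r)$. For small $r$ it meets two wells, so it meets $L$.
\end{proof}

An \emph{$i$-patch} is a compact subset $G$ of some $J_{pq}$ with three properties:
\begin{itemize}
\item $G$ lies in the graph of a $C^1$ function on $e_i^\perp$ with bounded gradient;
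\item on $G$, the upward normal to the graph is $\pm\nu$ and always points into the same well;
\item \eqref{flat} holds uniformly for $y\in G$.
\end{itemize}
On $G$ we orient $\nu$ so that $\nu_i>0$. A prime denotes projection onto $e_i^\perp$, so that $d\Hh=dy'/\nu_i$ on $G$. By rectifiability, Egorov's theorem and inner regularity, finitely many disjoint $i$-patches cover all but an arbitrarily small part of $J\cap\{\nu_i\ne0\}$. The same holds for $J$ if $i$ may vary from patch to patch.

Fix a patch $G$ and $u\in X$. For every $\theta>0$ there is $r>0$ such that, for $y\in G$,
\begin{equation}\label{cone}
|x-y|\le r,\quad\pm(x-y)\cdot\nu(y)>\theta|x-y|\quad\Longrightarrow\quad x\notin L,\quad u(x)=u^\pm.
\end{equation}
Indeed, each of these truncated cones is connected, misses $L$ by \eqref{flat}, and meets the corresponding well.

Given an integer $\ell\ge1$, tile $e_i^\perp$ by half-open cubes of side $\ell h$ aligned with the cells. We call them \emph{bases}. For $y\in G$ put $t(x)=N(x-y)\cdot\nu(y)$. The \emph{cylinder} $Z(y)$ is the set of grid points with $|t|\le rN$ that lie over the base containing $y'$. It consists of $\ell^{n-1}$ columns, and $t$ increases along each column in steps of $\nu_i(y)$.

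\begin{lem}\label{cyl}
Let $\eta\in(0,1/2)$ and let $r$ be small enough. For each $\ell$ and all large $N$, the following holds for all $y\in G$. If $x\in\mathbb R^n$ lies over the base containing $y'$ and $|t(x)|\le rN$, then
$$1-\eta\le\frac{w(x)}{(\epsilon+h|t(x)|)^\alpha}\le1+\eta.$$
If moreover $\pm t(x)\ge1/2$, then $x\notin L$ and $u(x)=u^\pm$.
\end{lem}
\begin{proof}
We have $|x-y|\le C_Gh(\ell+|t|)$. If $|t|\ge\ell$, then $|x-y|\le2C_Gh|t|\le2C_Gr$. So $\rho(x)/(h|t|)$ is close to $1$ for small $r$, and \eqref{cone} applies with $\theta=1/(3C_G)$. If $|t|\le\ell$, then $\rho(x)-h|t|=o(h)=o(\epsilon)$. When also $|t|\ge1/2$, \eqref{cone} applies with $\theta=1/(5C_G\ell)$ for large $N$.
\end{proof}

Let $u_N\to u$ be as in (b). For a column $\gamma$ of $Z(y)$ define
\begin{align*}
\mathsf e(\gamma)&=h^{-1}\sum_{e\subset\gamma}w(e)|du_N(e)|^2,\\
\beta(\gamma)&=\sum_\pm\min\{|u_N(x)-u^\pm|:x\in\gamma,\ \pm t(x)\ge rN/2\}.
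\end{align*}
Write $\langle\cdot\rangle$ for the average over the columns of $Z(y)$. Let $U$ be a neighborhood of $G$. For small $r$ and large $N$ it contains all the cylinders. A base has measure $(\ell h)^{n-1}$, so for every $f\ge0$ on the edges,
\begin{equation}\label{count}
\int_{G'}\ell^{1-n}\sum_{e\subset Z(y)}f(e)\,dy'\le h^{n-1}\sum_{e\subset U}f(e).
\end{equation}
The same holds for vertices. Let $\D_N(\cdot\,;U)$ be the part of $\D_N$ carried by edges in $U$, and let $\D_N^i(\cdot\,;U)$ be the part of that in direction $i$. Then
\begin{equation}\label{cols}
\int_{G'}\langle\mathsf e\rangle\,dy'\le\D_N^i(u_N;U),\qquad\int_{G'}\langle\beta^2\rangle\,dy'\to0.
\end{equation}
For the second statement, bound each minimum in $\beta$ by a quadratic mean. The points involved stay in a compact subset of $Q\setminus L$, where $u_N\to u$ in $L^2$.

\subsection{The continuum regime}
Here $h\epsilon^{-\alpha}=o(R)$ and $R\widehat\D_N(u)=\int_J[u]^2d\Hh$.

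\begin{proof}[Proof of the lower-bound {\rm(b)}]
Take an $i$-patch and $\ell=1$, so that $Z(y)$ is a single column $\gamma$. By Lemma \ref{cyl} and comparison with an integral,
$$h\sum_{e\subset\gamma}\frac1{w(e)}\le\frac{R/\nu_i+Ch\epsilon^{-\alpha}}{1-\eta}.$$
Cauchy--Schwarz along $\gamma$ gives $R\,\mathsf e(\gamma)\ge(1-\eta-o(1))\,\nu_i\,(|[u]|-\beta(\gamma))_+^2$. By \eqref{cols},
$$\liminf R\D_N^i(u_N;U)\ge(1-\eta)\int_{G'}\nu_i[u]^2dy'=(1-\eta)\int_G\nu_i^2[u]^2d\Hh.$$
Sum over disjoint $i$-patches, using disjoint neighborhoods. Let these patches exhaust $J\cap\{\nu_i\ne0\}$ and let $\eta\to0$. Finally sum over $i$, using $\sum_i\nu_i^2=1$.
\end{proof}

\begin{proof}[Proof of the upper-bound {\rm(c)}]
Let $R'$ be $R$ with $\epsilon'$ in place of $\epsilon$. In this regime $R'\sim R$. For $\psi\in C^1(\mathbb R^n)$ put
$$\chi(t)=\frac2{R'}\int_0^{t\wedge1}\frac{ds}{(\epsilon'+s)^\alpha},\qquad v=\psi+(u-\psi)\chi(\rho),\qquad u_N=\bar v.$$
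Then $v$ is Lipschitz and $u_N\to u$. Also
$$\nabla v=(1-\chi(\rho))\nabla\psi+(u-\psi)\chi'(\rho)\nabla\rho.$$
We have $R'(\epsilon'+t)^\alpha(1-\chi(t))^2\le2(1-\chi(t))$, which tends to $0$ boundedly for $t>0$. So the first term of $\nabla v$ is negligible in \eqref{avg}, and
\begin{equation}\label{layer}
\limsup R\D_N(u_N)\le\limsup\frac4{R'}\int_Q\frac{(u-\psi)^2}{(\epsilon'+\rho)^\alpha}\le2\limsup_{t\to0}\frac{W(t)}t.
\end{equation}
Here $W(t)=\int_{Q\cap\{\rho<t\}}(u-\psi)^2$. The last step is an integration by parts in the variable $\rho$; the range $\rho\ge t_0>0$ contributes $O(1/R')$.

Let $G$ be a finite disjoint union of patches. We split the integral $W(t)$ in two.

First consider the points within $2t$ of one of the patches, say $G_1$. They lie at vertical distance $O(t)$ from its graph, and they project within $2t$ of $G_1'$. Since $G_1'$ is compact, those projecting outside $G_1'$ have volume $o(t)$. The others have the form $y+se_i$ with $y\in G_1$. For these, $\rho=\nu_i|s|+o(t)$ by \eqref{flat}, and $u=u^\pm$ for $\pm s>0$ by \eqref{cone}. All the points within $2t$ of $G$ thus contribute at most
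$$t\int_G\big(|u^+-\psi|^2+|u^--\psi|^2\big)d\Hh+o(t).$$

To the remaining points apply \eqref{fub}; only $y\notin G$ contribute. For $\mu$-almost every $y\in\overline Q$, the upper limit of $t^{-n}\int_{Q\cap B(y,2t)}(u-\psi)^2$ is at most $C(|\psi-u^*|^2+[u]^2)(y)$. The reverse Fatou lemma now gives
$$\limsup_{t\to0}\frac{W(t)}t\le\int_G\big(\tfrac12[u]^2+2|\psi-u^*|^2\big)d\Hh+C\int_{\overline Q\setminus G}\big(|\psi-u^*|^2+[u]^2\big)d\mu,$$
with $C$ independent of $G$ and $\psi$. Choose $\Hh(J\setminus G)$ small, and choose $\psi$ close to $u^*$ in $L^2(\overline Q,\mu+\Hh|_J)$. The right side is then arbitrarily close to $\frac12\int_J[u]^2d\Hh$, and \eqref{layer} gives (c).
\end{proof}

\subsection{The lattice regime}\label{lattice}
Put $\kappa=NA^{-\alpha}$. Then $\kappa R$ has a finite positive limit, and
$$\kappa^{-1}\D_N(v)=h^{n-1}\sum_e\epsilon^{-\alpha}w(e)|dv(e)|^2.$$
Also $\epsilon^{-\alpha}(\epsilon+h|t|)^\alpha\sim\phi(t)$, uniformly in $t$.

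We record some properties of $\sigma$. Translations by the $\nu_j$ preserve $\omega_{\nu,b}$. So, by density in $L^2$, continuous profiles suffice in the definition of $\sigma$. The function $\sigma(\nu,\cdot)$ is $\Gamma_\nu$-periodic. It is continuous because $\phi(t+s)\le(1+a|s|)^\alpha\phi(t)$. Finally,
\begin{equation}\label{sigb}
c\le\sigma(\nu,b)\le C.
\end{equation}
For the upper bound use a step profile. For the lower bound choose $j$ with $|\nu_j|\ge n^{-1/2}$, apply Cauchy--Schwarz along each progression $t+\nu_j\mathbb Z$, and integrate over a period.

Suppose $\nu_i>0$. Let $Z=\{k\in\mathbb Z^n:1\le k_j\le\ell\text{ for }j\ne i\}$ and $t(k)=k\cdot\nu+b$. Define
$$\mathsf F(v)=\ell^{1-n}\sum_{e\subset Z}\Big(\min_{k\in e}\phi(t(k))\Big)|dv(e)|^2,\qquad\sigma_{\ell,T}(\nu,b)=\nu_i\min\mathsf F(v).$$
The minimum is over the $v$ equal to $0$ where $t\le-T$ and to $1$ where $t\ge T$. By truncation, the minimizer takes values in $[0,1]$. A step function shows that $\sigma_{\ell,T}\le C$ for $T\ge1$.

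\begin{lem}\label{cell}
For each $\nu$ with $\nu_i>0$,
$$\lim_{T\to\infty}\limsup_{\ell\to\infty}\sup_b|\sigma_{\ell,T}(\nu,b)-\sigma(\nu,b)|=0.$$
\end{lem}
\begin{proof}
Both functions have period $\nu_i$ in $b$, and $\sigma(\nu,\cdot)$ is continuous. It thus suffices to consider sequences $\ell\to\infty$, $b_\ell\to b$. The measures
$$\omega_\ell=\nu_i\ell^{1-n}\sum_{k\in Z}\delta_{t(k)}$$
are $\nu_i$-periodic, with mass $\nu_i$ per period. The lateral boundary of $Z$ contains a fraction $O(1/\ell)$ of the columns. So every vague limit is invariant under translation by each $\nu_j$. It is also carried by $b+\overline{\Gamma_\nu}$. Hence $\omega_\ell\to\omega=\omega_{\nu,b}$.

For a continuous profile $g$ and large $T$, the function $v=g(t(\cdot))$ is admissible, and
$$\nu_i\mathsf F(v)\le\int I_\nu g\,d\omega_\ell\to\int I_\nu g\,d\omega.$$
Thus $\limsup\sigma_{\ell,T}(\nu,b_\ell)\le\sigma(\nu,b)$ whenever $\ell,T\to\infty$.

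Now fix $T$, and let $v_\ell$ be the minimizers. Along a subsequence, the measures $\nu_i\ell^{1-n}\sum_kv_\ell(k)\delta_{t(k)}$ converge vaguely to $g\omega$ for some profile $g$. Shifting the summation index gives
$$\nu_i\ell^{1-n}\sum_{k:\ k,\,k+e_j\in Z}\big(v_\ell(k+e_j)-v_\ell(k)\big)\delta_{t(k)}\to\big(g(\cdot+\nu_j)-g\big)\omega.$$
In each term of $\mathsf F(v_\ell)$ of direction $j$, use $|dv|^2\ge2\xi_j(t)\,dv-\xi_j(t)^2$ with $\xi_j\in C_c(\mathbb R)$. Pass to the limit and take the supremum over the $\xi_j$. This gives $\liminf\sigma_{\ell,T}(\nu,b_\ell)\ge\int I_\nu g\,d\omega\ge\sigma(\nu,b)$.
\end{proof}

For $y$ in a patch $G$, identify the grid points over the base containing $y'$ with $Z$. The function $t(x)=N(x-y)\cdot\nu(y)$ becomes $k\cdot\nu(y)+b$ for some $b\in b_N(y)+\Gamma_{\nu(y)}$. Let $\sigma_N^*(y)=\sigma_{\ell,T}(\nu(y),b)$ for this $b$. The supremum in Lemma \ref{cell} is a bounded function of $y$. It is $\Hh$-measurable, being a supremum over $b$ of a Borel function of $(y,b)$. By the reverse Fatou lemma,
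\begin{equation}\label{star}
\lim_{T\to\infty}\limsup_{\ell\to\infty}\limsup_{N\to\infty}\int_G|\sigma_N^*-\kappa^{-1}s_N|\,d\Hh=0.
\end{equation}

\begin{proof}[Proof of the lower-bound {\rm(b)}]
Fix $G,U,\eta,r$ as in Section \ref{patches}, and then fix $T\ge4$ and $\ell$. Let $\chi_T(t)$ equal $1$ for $|t|\le2$, $\log(T/|t|)/\log(T/2)$ for $2\le|t|\le T$, and $0$ for $|t|\ge T$. On $Z(y)$ set
$$v=\chi_T(t)\,u_N+(1-\chi_T(t))\,u.$$
By Lemma \ref{cyl}, $v=u^\pm$ where $\pm t\ge T$. Consequently $\mathsf F(v)\ge[u]^2\sigma_N^*(y)/\nu_i(y)$, where we sum over the edges of $Z(y)$.

For an edge $e$ with an end $x$,
$$|dv(e)|\le|du_N(e)|+\frac{C\,|u_N(x)-u(x)|}{|t(x)|\log T}\,\mathbf 1_{\{1\le|t(x)|\le T+1\}}.$$
Let $\gamma$ be the column of $x$, and suppose $1\le|t(x)|\le T+1$. Apply Cauchy--Schwarz along $\gamma$, from $x$ outward to the point realizing the minimum in $\beta(\gamma)$. Since $h\epsilon^{-\alpha}\asymp R$, Lemma \ref{cyl} gives
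$$|u_N(x)-u(x)|^2\le2\beta(\gamma)^2+C_G|t(x)|^{1-\alpha}R\,\mathsf e(\gamma).$$
In this range $\phi(t)\le C|t|^\alpha$, and the sum of $|t|^{-1}$ along a column is at most $C_G\log T$. The triangle inequality therefore gives
$$\mathsf F(v)^{1/2}\le\mathsf F(u_N)^{1/2}+\Big(\frac{C_G\,R\langle\mathsf e\rangle}{\log T}+C_{G,T}\langle\beta^2\rangle\Big)^{1/2}.$$
Take norms in $L^2(G',dy')$, and use Lemma \ref{cyl}, \eqref{count} and \eqref{cols}. Since $R\D_N(u_N)$ is bounded,
$$\Big(\int_G\sigma_N^*[u]^2d\Hh\Big)^{1/2}\le\Big((1+C\eta)\,\kappa^{-1}\D_N(u_N;U)\Big)^{1/2}+\frac{C_G}{\sqrt{\log T}}+o(1).$$
Here $C_G$ does not depend on $\ell$ or $T$. Let $N$, $\ell$ and $T$ tend to infinity in that order, and apply \eqref{star}. Then let $\eta\to0$. Finally sum over disjoint patches exhausting $J$; the uncovered part of $J$ is controlled by \eqref{sigb}.
\end{proof}

\begin{proof}[Proof of the upper-bound {\rm(c)}]
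Let $G$ be a finite disjoint union of patches, and fix $T\ge n$ and $\ell$. For each patch, consider each base that meets its projection. Choose a point $y$ of the patch over that base at which $\sigma_N^*/\nu_i$ is within $1/N$ of its infimum over such points. Call the points of $Z(y)$ with $|t|\le T+2$ \emph{modified}. On them set $u_N=u^-+[u]v$, where $v$ is the minimizer defining $\sigma_N^*(y)$. At all other points set $u_N=\bar u$.

For large $N$, modified points of different patches are not adjacent. The functions $u_N$ are bounded and equal $u$ outside an $O(h)$-neighborhood of $L$, so $u_N\to u$. Four kinds of edges contribute to $\kappa^{-1}\D_N(u_N)$.

(1) \emph{Both ends are modified and in the same cylinder.} By Lemma \ref{cyl}, applied with arbitrarily small $\eta$, each base contributes at most
$$(1+o(1))(\ell h)^{n-1}[u]^2\sigma_N^*(y)/\nu_i(y).$$
The projection of a patch is compact, so the selected bases exceed it by a set of measure $o(1)$. By the choice of $y$, the total is at most $\int_G\sigma_N^*[u]^2d\Hh+o(1)$.

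(2) \emph{Both ends are in the same cylinder, and exactly one is modified.} By Lemma \ref{cyl}, $u_N$ has the same value $u^\pm$ at both ends. These edges contribute nothing.

(3) \emph{The edge leaves a cylinder sideways from a modified point.} There are at most $C_GT\ell^{n-2}$ such edges per base, and at most $C_G(\ell h)^{1-n}$ bases. Each edge has $\epsilon^{-\alpha}w(e)\le CT^\alpha$ and $|du_N(e)|\le2\|u\|_\infty$. The total is at most $C_GT^{1+\alpha}/\ell$.

(4) \emph{Neither end is modified.} We claim that $U_e$ misses $G$. Suppose that a cell contains a point $y_1\in G$. Its base is then selected, with some point $y$. We have $|t(y_1)|\le C_G\ell$ because the graph is Lipschitz, and hence $|t(y_1)|<1/2$ by Lemma \ref{cyl}. So the center of the cell is modified, which proves the claim. Next, $d\bar u(e)\ne0$ only if $U_e$ meets $L$, and then $\epsilon^{-\alpha}w(e)\le C$. By \eqref{BV}, the total is at most $C|Du|(Q\setminus G)\le C\Hh(J\setminus G)$, with $C$ independent of $G$.

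Choose $G$, then $T$, then $\ell$, and apply \eqref{star}. This proves (c) and completes the proof of Proposition \ref{gamma}.
\end{proof}

\subsection{The eigenvalues}
\begin{proof}[Proof of Theorem \ref{exact}, eigenvalues]
It suffices to show that every subsequence has a further subsequence along which the claims hold. So we may assume that $R\widehat\D_N$ converges to a form $\D$ on $X$.

For $\alpha\ge1$ this uses $RC_{pq}\asymp\Hh(J_{pq})$, which follows from \eqref{sigb} in the lattice regime. In this case $\D(u)=0$ forces $Du=0$. Hence $\D$ defines an irreducible chain on the wells.

Let $\theta_k$ be the min-max values of $\D$, with $\theta_k=\infty$ if $k\ge\dim X$. We must show that $\Theta\lambda_k\to\theta_k$.

Suppose $\Theta\lambda_k$ is bounded along a subsequence. By (a), we may assume that orthonormal eigenfunctions of indices $0,\dots,k$ converge to an orthonormal family $\varphi_0,\dots,\varphi_k$. We may also assume that each $\Theta\lambda_j$ converges for $j\le k$. By (b), the $\varphi_j$ lie in $X$ and
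\begin{equation}\label{eig}
\D\Big(\sum_jc_j\varphi_j\Big)\le\sum_jc_j^2\lim\Theta\lambda_j.
\end{equation}
Hence $\theta_k\le\liminf\Theta\lambda_k$.

Conversely, take orthonormal $f_0,\dots,f_k\in X$, and let $f_{j,N}\to f_j$ be given by (c). The matrices $(R\D_N(f_{j,N},f_{l,N}))_{j,l}$ are bounded. By (b), each limit point minus $(\D(f_j,f_l))_{j,l}$ is positive semidefinite. By (c), the diagonal of this difference is nonpositive. So the difference is zero. The min-max principle now gives $\limsup\Theta\lambda_k\le\theta_k$.
\end{proof}

\subsection{The mixing times}
\begin{proof}[Proof of Theorem \ref{exact}, mixing times]
Keep the subsequence above, with $\alpha\ge1$ and $m\ge2$. Let $\widehat H_t$ be the semigroup of $\D$ on $X$. In \eqref{eig} with $k=m-1$, the two forms have the same trace, so equality holds. Thus the $\varphi_j$ are eigenfunctions of $\D$. Since $\Theta\lambda_m\to\infty$, the spectral expansion shows that
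\begin{equation}\label{semi}
u_N\to u\in X\quad\Longrightarrow\quad H_{t\Theta}u_N\to\widehat H_tu\qquad(t>0).
\end{equation}
For $j=1,2$ let $d_{j,N}(t)=\max_x\|f^x_{t\Theta}-1\|_{L^j(\pi)}$. Let $d_j(t)$ be the same quantity for $\widehat H_t$ at time $t$. By convexity, neither maximum changes if we allow arbitrary initial distributions.

Start the chain from $\pi$ conditioned on a well. Then \eqref{semi} gives $\liminf d_{j,N}(t)\ge d_j(t)$.

Conversely, let $x_N$ attain the maximum in $d_{j,N}(t)$, and fix $0<s<t$. Apply \eqref{ultra} at time $s\Theta/2$, and then the spectral theorem. This shows that $u_N=f^{x_N}_{s\Theta}$ has $\|u_N\|_N^2+R\D_N(u_N)$ bounded. By (a) and (b), every subsequence has a further subsequence converging to a probability density in $X$. So \eqref{semi} gives $\limsup d_{j,N}(t)\le d_j(t-s)$. Letting $s\to0$, we obtain $d_{j,N}(t)\to d_j(t)$.

Each $d_j$ is continuous and satisfies $d_j(0)\ge1$. It decreases strictly to $0$, because $\widehat H_s$ has positive entries for $s>0$. In view of \eqref{sup}, $T_\TV/\Theta$ and $T_\infty/\Theta$ converge to the mixing times of $\widehat H_t$. So do $\widehat T_\TV/\Theta$ and $\widehat T_\infty/\Theta$, because $R\widehat\D_N\to\D$.
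\end{proof}

\section{Examples in dimension 2}\label{examples}

Let $L=\{x\cdot\nu=0\}$ in the plane, with $\nu_1\ge|\nu_2|$, and let $\alpha\ge1$. There are two wells of equal mass, and the wall has length $2/\nu_1$. The offset $b_N=(\nu_1+\nu_2)/2$ does not depend on $y$ or $N$. For a symmetric two-state chain, both distances to equilibrium equal $e^{-\widehat\lambda_1t}$. Theorem \ref{exact} therefore gives
\begin{equation}\label{line}
\lambda\sim\frac{2s_N}{\nu_1N^2\int_Q|x\cdot\nu|^\alpha dx},\qquad T_\TV\sim T_\infty\sim\frac1\lambda.
\end{equation}

\subsection{The critical exponent}
For $\alpha=1$ we have $R\sim2\log A$, and the integral in \eqref{line} equals $2\nu_1+2\nu_2^2/(3\nu_1)$. Hence
$$\lambda\sim\frac3{(6\nu_1^2+2\nu_2^2)\,N^2\log A}.$$

\subsection{The diagonal valley}
Consider the model target of \cite[Section 4]{SU}, proportional to $(1+|k_1+k_2-1|)^\alpha$ on $\{-N+1,\dots,N\}^2$, with $\alpha>1$. In our notation $\nu=(1,1)/\sqrt2$ and $A=\sqrt2N$. The problem defining $\sigma$ is one of resistances in series, and $\sigma=1/(\sqrt2\,\zeta(\alpha))$, where $\zeta$ is the Riemann zeta function. Hence
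$$\lambda\sim\frac{(\alpha+1)(\alpha+2)}{2^{\alpha+2}\,\zeta(\alpha)}\,N^{-1-\alpha}.$$

\subsection{Dependence on the direction}
Let $\alpha>1$ and $A=N$. By \eqref{line}, the limit $\Lambda(\nu)=\lim N^{1+\alpha}\lambda$ exists for every direction $\nu$.

\begin{prop}
The function $\Lambda$ is discontinuous at $\nu=e_1$.
\end{prop}
\begin{proof}
For $0\le b\le1/2$, adding resistances in series gives
$$\frac1{\sigma(e_1,b)}=\frac1{\sigma(e_1,1-b)}=\frac1{(1+b)^\alpha}+\sum_{k\ge0}\left(\frac1{(k+1+b)^\alpha}+\frac1{(k+2-b)^\alpha}\right).$$
The right side is strictly decreasing in $b$. So $\bar\sigma=\int_0^1\sigma(e_1,b)\,db$ is smaller than $\sigma(e_1,1/2)$, which is the value that enters $\Lambda(e_1)$.

Optimize separately on each coset $b+\mathbb Z$, subject to $g=0$ on $(-\infty,-T]$ and $g=1$ on $[T,\infty)$. Letting $T\to\infty$ shows that $\inf_g\int I_{e_1}g\,dt=\bar\sigma$. Continuous profiles again suffice, and for these $\int I_\nu g\,dt$ is continuous in $\nu$. If $\nu_2/\nu_1$ is irrational, then $\omega_{\nu,b}$ is Lebesgue measure. Hence $\limsup\sigma(\nu,b)\le\bar\sigma$ as $\nu\to e_1$ through such directions. The other factors in \eqref{line} are continuous in $\nu$.
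\end{proof}

\section{Concluding remarks}

Some thinness assumption such as \eqref{H} is necessary. For the slab $L=\{|x_1|\le1/2\}$, a test function that is linear across the slab gives $\lambda\le CN^{-2}A^{-\alpha}$. This is much smaller than $1/(N^2R)$ when $A$ is large.

Separation is also necessary when $\alpha\ge1$. If a fixed valley leaves a single well, Theorem \ref{exact}(ii) gives $N^2R\lambda\to\infty$.

We have not obtained rates of convergence in Theorem \ref{exact}. We have also not treated exact asymptotics for $\alpha\ge1$ with infinitely many wells, or the range $A/N\to\infty$, in which the grid no longer resolves the target.

\end{document}
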